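\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\MR}{\mathbb{M}_{RW}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Random Weights against Edge Manipulations:\\ The Optimal Truthful Share of the Surplus in Bipartite $b$-Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of tasks to $n\ge2$ agents without money, when values are public and agents can hide the edges that connect them to tasks.
The \emph{surplus} of an allocation is its welfare minus the welfare attainable from the tasks that have a single neighbour.
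We determine exactly how much of the optimal surplus a mechanism that is truthful in expectation can guarantee: the answer is $\frac{3n+1}{4n}$.
It is the same for vertex-weighted $b$-matching with any capacities, for edge-weighted $b$-matching, and for gross substitutes valuations.
Universally truthful mechanisms can guarantee only $\frac1n$, and deterministic ones no positive fraction.

The optimal mechanism multiplies the utility of each agent by an independent uniform random number and maximizes the weighted sum.
Its output is Pareto optimal, and it is truthful for every risk-neutral or risk-averse agent.
Its approximation ratio for the total welfare is at most $\frac{4n}{3n+1}<\frac43$ in all three problems, whereas deterministic truthful mechanisms cannot beat $2$.
For vertex-weighted matching with unit capacities, we show that its ratio is below $1.16$, and that no mechanism that is truthful in expectation beats $1.125$ for all $n$.
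\end{abstract}

\noindent\textbf{Keywords:} Mechanism Design without Money, Matching Problem, Randomized Mechanisms, Gross Substitutes, Risk Aversion

\section{Introduction}

A university that prepares for a research assessment has to credit each submitted paper to one member of staff, and it can submit only a few papers per person.
It wants the best overall submission, while every researcher wants credit for strong papers.
A researcher may therefore keep quiet about a modest single-author paper, so that the university is forced to give them a strong joint one.
Auricchio, Ma, and Zhang \cite{AMZ} (see also \cite{ALMZ}) model this situation as a Maximum Vertex-weighted $b$-Matching (MVbM) problem in which agents can hide edges.
They prove that the best deterministic truthful mechanism has approximation ratio $2$.
They also show that an optimal algorithm remains manipulable when it processes the agents in random order, and they propose the theoretical study of such randomization as future work.

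The ratio $2$ understates the cost of truthfulness.
Single-author papers require no coordination, so a mechanism is needed only for what it adds to their value.
Suppose that two researchers of capacity one share a paper of value $1$, and that the first also has a paper of value $1-\epsilon$ of their own.
Giving the shared paper to the first researcher yields about half of the optimal welfare, but it adds only $\epsilon$ where it could have added $1$.
We will see that every deterministic truthful mechanism fails in this way.
We ask how much of this added value, and how much of the total welfare, randomization can recover.

\medskip\noindent
{\bf Truthful matching on private graphs.}
The model with public values and private edges is due to Dughmi and Ghosh \cite{DG}.
For edge-weighted bipartite matching, they gave a deterministic $2$-approximation, proved it optimal, and showed a lower bound of about $1.094$ for mechanisms that are truthful in expectation.
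Chen, Gravin, and Lu \cite{CGL} extended the model to other packing problems, and Colini-Baldeschi et al.\ \cite{CKST} added predictions.
Recently, Cembrano et al.\ \cite{CKKM} obtained a $6.018$-approximation in expectation for $2$-exchange systems, which include edge-weighted $b$-matching; their mechanism discards part of its solution at random.
For the size of the matching in house allocation, Krysta et al.\ \cite{KMRZ} gave a universally truthful $\frac{e}{e-1}$-approximation.
All these guarantees refer to the total welfare.

Our proofs use several known ideas.
Integrating an agent's value along a scaling of its bid gives its VCG utility.
This envelope identity goes back to Myerson \cite{Mye}, and it has been combined with random rescaling of bids to compute payments \cite{BKS}.
Marginal contributions are a classical source of monotonicity in cooperative games \cite{KS}.
Random multiplicative perturbations appear in online matching \cite{AGKM}, and the proof of Theorem~\ref{thm:unit} splits values between agents and tasks as in the randomized primal-dual method \cite{DJK}.
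Our lower bounds build on the two-agent instances of \cite{DG,AMZ}.

\subsection*{Our Contributions}

We study one mechanism, denoted by $\MR$.
It draws a weight $\lambda_i$ uniformly from $(0,1)$ for each agent, independently, and returns an allocation that maximizes the weighted sum of the utilities.
We analyse it for gross substitutes valuations, which include edge-weighted $b$-matching and the MVbM problem.
As in \cite{AMZ}, the agents can hide edges or capacity, but they cannot invent them.
Table~\ref{tab} collects the bounds.

\medskip\noindent
{\bf Agents' Manipulations -- Truthfulness.}
The mechanism $\MR$ is truthful in expectation.
More strongly, no agent can raise the expectation of any nondecreasing concave function of its utility (Theorem~\ref{thm:truth}).
The mechanism does not need to know the agents' risk attitudes, and every allocation it returns is Pareto optimal.

\medskip\noindent
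{\bf Agents' Manipulations -- The optimal share of the surplus.}
Our main result is that $\MR$ obtains at least a fraction $\frac{3n+1}{4n}$ of the optimal surplus in expectation (Theorem~\ref{thm:upper}), and that no mechanism that is truthful in expectation guarantees more (Theorem~\ref{thm:lower}).
The lower bound holds for every $n\ge2$ and every capacity vector, already for the MVbM problem with values in $\{1,2\}$.
Universally truthful mechanisms can guarantee exactly $\frac1n$, and deterministic ones no positive fraction (Theorem~\ref{thm:universal}).

\medskip\noindent
{\bf Agents' Manipulations -- The total welfare.}
It follows that $\MR$ has approximation ratio at most $\frac{4n}{3n+1}$ (Corollary~\ref{cor:welfare}).
For the MVbM problem with unit capacities, a finer analysis gives a ratio below $1.16$ (Theorem~\ref{thm:unit}), against a lower bound that tends to $\frac98$ as $n$ grows (Theorem~\ref{thm:98}).
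In particular, the gap $[1.094,2]$ of \cite{DG} for edge-weighted matching narrows to $[\frac98,\frac43]$.
We do not determine the exact ratio for the total welfare.

\medskip\noindent
{\bf Tasks' Manipulations.}
In the $b$-matching problems, $\MR$ is also truthful for tasks that want to be matched, for every realization of the weights (Theorem~\ref{thm:tasks}).

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c}
\toprule
\multicolumn{3}{c}{Surplus ratio with $n\ge2$ agents (MVbM, edge-weighted $b$-matching, gross substitutes)}\\
\midrule
 & Upper bound & Lower bound\\
Deterministic and truthful & -- & $\infty$\\
Universally truthful & $n$ & $n$\\
Truthful in expectation & $4n/(3n+1)$ & $4n/(3n+1)$\\
Truthful under risk aversion & $4n/(3n+1)$ & $4n/(3n+1)$\\
\midrule
\multicolumn{3}{c}{Approximation ratio over all $n$ (truthful in expectation or under risk aversion)}\\
\midrule
Edge-weighted $b$-matching, gross substitutes & $4/3$ & $9/8$\\
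MVbM with unit capacities & $1.16$ & $9/8$\\
\bottomrule
\end{tabular}
\caption{The bounds proved in this paper. All upper bounds except $n$ are achieved by $\MR$.}
\label{tab}
\end{table}

\section{Preliminaries}

In this section, we define the allocation problems, the surplus, and the algorithm behind our mechanism.
We write $x_+=\max\{x,0\}$.

\medskip\noindent
{\bf The Allocation Problems.}
Let $(A\cup T,E)$ be a finite bipartite graph with agents $A=\{a_1,\dots,a_n\}$, $n\ge2$, and tasks $T$.
Let $T_i$ be the set of tasks adjacent to $a_i$.
Agent $a_i$ has a nondecreasing valuation $v_i:2^T\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$.
An allocation $\mu$ gives the agents pairwise disjoint bundles $X_i\subseteq T_i$, and we identify it with its set of edges.
The utility of $a_i$ is $w_i(\mu)=v_i(X_i)$, the welfare is $w(\mu)=\sum_iw_i(\mu)$, and $\OPT$ is the maximum welfare.

Throughout, the valuations are \emph{gross substitutes} \cite{KC}.
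This means that whenever $X$ maximizes $v_i(X)-\sum_{t_j\in X}p_j$ and some of the prices $p_j$ rise, some maximizer at the new prices contains all the tasks of $X$ whose price did not change.
We need only two standard facts about such valuations.
\begin{enumerate}[label=(F\arabic*)]
\item They are submodular \cite{GS}.
\item If $v$ and $v'$ are gross substitutes, then so is $S\mapsto\max_{X\subseteq S}\{v(X)+v'(S\setminus X)\}$ \cite{LLN}.
\end{enumerate}

In the \emph{edge-weighted $b$-matching} problem, $a_i$ has an integer capacity $b_i\ge1$, and the edge $(a_i,t_j)$ has a value $q_{ij}>0$.
Here $v_i(X)$ is the largest total value of at most $b_i$ tasks of $X$.
This valuation is obtained from $b_i$ unit-demand valuations by the operation in (F2), so it is gross substitutes.
Allocations are required to be $b$-matchings, and giving $a_i$ a larger bundle means giving it the $b_i$ best tasks in that bundle.
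The \emph{MVbM problem} is the special case $q_{ij}=q_j$.

\medskip\noindent
{\bf The Surplus.}
A task is \emph{contested} if it has at least two neighbours.
Let $U_i$ be the set of tasks whose only neighbour is $a_i$, and put
\[
d_i=v_i(U_i),\qquad D=\sum_{i=1}^nd_i .
\]
Agent $a_i$ can obtain $d_i$ without affecting anybody else, so $d_i$ plays the role of an outside option.
The \emph{surplus} of $\mu$ is $w(\mu)-D$.

\medskip\noindent
{\bf The Algorithm Outline.}
Algorithm~\ref{alg} describes $\MR$.
Since all the weights are positive, its output is Pareto optimal.

\begin{algorithm}[h]
\caption{Random weights ($\MR$)}\label{alg}
\begin{algorithmic}[1]
\State Draw $\lambda_1,\dots,\lambda_n$ independently and uniformly from $(0,1)$.
\State Return the allocation $\mu(\lambda)$ that maximizes $\sum_i\lambda_iw_i(\mu)$, breaking ties by a fixed lexicographic order on the subsets of $A\times T$.
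\end{algorithmic}
\end{algorithm}

For $\lambda\ge0$ and $S\subseteq T$, let $\Phi_\lambda(S)$ be the maximum of $\sum_i\lambda_iw_i(\mu)$ over the allocations that use only tasks in $S$.
Let $\Phi^{-i}_\lambda(S)$ be the same maximum when $\lambda_i$ is replaced by $0$.
This is the optimum without $a_i$, so it depends neither on $\lambda_i$ nor on the edges or the capacity of $a_i$.

\begin{lemma}\label{lem:sub}
For every $\lambda\ge0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $X_1,\dots,X_k\subseteq T$ are pairwise disjoint, then
\[
\sum_{h=1}^k\big(\Phi_\lambda(T)-\Phi_\lambda(T\setminus X_h)\big)\le\Phi_\lambda(T)-\Phi_\lambda\Big(T\setminus\bigcup_{h=1}^kX_h\Big).
\]
\item For every $X\subseteq T$ and every $i$, we have $\Phi^{-i}_\lambda(T)-\Phi^{-i}_\lambda(T\setminus X)\le\Phi_\lambda(T)-\Phi_\lambda(T\setminus X)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
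Each map $X\mapsto\lambda_iv_i(X\cap T_i)$ is gross substitutes.
By (F2) and (F1), both $\Phi_\lambda$ and $\Phi_\lambda^{-i}$ are submodular.
For (i), remove $X_1,\dots,X_k$ from $T$ one after the other.
By submodularity, the $h$-th removal costs at least $\Phi_\lambda(T)-\Phi_\lambda(T\setminus X_h)$.

For (ii), let $Z$ be the bundle of $a_i$ in an allocation that attains $\Phi_\lambda(T\setminus X)$. Then
\[
\Phi_\lambda(T\setminus X)=\lambda_iv_i(Z)+\Phi^{-i}_\lambda\big(T\setminus(Z\cup X)\big),
\qquad
\Phi_\lambda(T)\ge\lambda_iv_i(Z)+\Phi^{-i}_\lambda(T\setminus Z).
\]
Hence $\Phi_\lambda(T)-\Phi_\lambda(T\setminus X)\ge\Phi^{-i}_\lambda(T\setminus Z)-\Phi^{-i}_\lambda(T\setminus(Z\cup X))$.
Since $Z\cap X=\emptyset$, the submodularity of $\Phi^{-i}_\lambda$ gives the claim.
\end{proof}

\begin{remark}
For $b$-matching with integer values, $\MR$ can be sampled exactly from random bits in expected polynomial time.
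Let $\hat\lambda$ consist of the first $k$ bits of every weight.
Compute $\mu(\hat\lambda)$, and accept it if it is also optimal at the $n$ points $\hat\lambda+n2^{-k}e_i$; otherwise, reveal one more bit of every weight.
An accepted allocation is optimal on a simplex that contains $\lambda$.
Almost surely, all the maximizers at $\lambda$ have the same utility vector, so they are also maximizers at $\hat\lambda$, and $\mu(\lambda)=\mu(\hat\lambda)$.
A rejection requires $\lambda$ to lie within distance $2n2^{-k}$ of a hyperplane on which two distinct utility vectors tie.
There are at most $(2\,\OPT+1)^n$ such hyperplanes, so this has probability at most $4n^{3/2}(2\,\OPT+1)^n2^{-k}$.
\end{remark}

\section{The Allocation Problem with Strategic Agents}

We first describe the game and prove that $\MR$ is truthful.
We then determine the optimal surplus ratio, and finally turn to the total welfare.

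\subsection{The Game-Theoretical Framework}

{\bf The Strategy Space of the Agents.}
The values are public, while $T_i$ is known only to $a_i$, which may report any subset of it.
In the $b$-matching problems, $a_i$ may also report a capacity smaller than $b_i$.
These are the two manipulation settings for agents in \cite{AMZ}.
Our positive results allow both manipulations.
Our lower bounds use only the hiding of a single edge.

\medskip\noindent
{\bf The Mechanisms.}
A mechanism $\MM$ maps the reports to a possibly random allocation that is feasible for them.
It is \emph{truthful in expectation} if, whatever the others report, the truthful report maximizes $\EE[w_i]$ for every agent $a_i$.
It is \emph{truthful under risk aversion} if the truthful report maximizes $\EE[f(w_i)]$ for every nondecreasing concave $f:\mathbb{R}_{\ge0}\to\mathbb{R}$.
It is \emph{universally truthful} if it is a lottery over deterministic truthful mechanisms.
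Each of these notions implies the previous one.

\medskip\noindent
{\bf Approximation Ratio and Surplus Ratio.}
On a class of instances $I$, we define
\[
ar(\MM)=\sup_{I:\ \OPT>0}\frac{\OPT}{\EE[w(\MM(I))]},
\qquad
sr(\MM)=\sup_{I:\ \OPT>D}\frac{\OPT-D}{\EE[w(\MM(I))]-D},
\]
where a fraction with a nonpositive denominator counts as $\infty$.

\subsection{The Truthfulness of the Mechanism}

Fix an agent $a_i$, all the reports, and the weights $\lambda_{-i}$ of the other agents.
Let $u_i(x)$ be the utility of $a_i$ when $\lambda_i=x$.

\begin{lemma}\label{lem:envelope}
The function $u_i$ is nondecreasing and, for every $\tau\in[0,1]$,
\[
\int_0^\tau u_i(x)\,dx=\Phi_{(\tau,\lambda_{-i})}(T)-\Phi^{-i}_\lambda(T).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
The map $x\mapsto\Phi_{(x,\lambda_{-i})}(T)$ is the maximum of finitely many affine functions, one for each allocation $\mu$, with slope $w_i(\mu)$.
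It is therefore convex, and $u_i(x)$ is a subgradient at $x$.
Its value at $0$ is $\Phi^{-i}_\lambda(T)$.
\end{proof}

With $\tau=1$, the lemma says that the expected utility of an agent is the marginal contribution it would make at weight one.
Hiding edges can only reduce this contribution.
Using every $\tau$ gives the stronger statement below.

\begin{theorem}\label{thm:truth}
When agents can hide edges and, in the $b$-matching problems, part of their capacity, $\MR$ is truthful under risk aversion.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:truth}]
Fix $\lambda_{-i}$ and the other reports.
Let $u_i$ and $u_i'$ be the utility functions of $a_i$ under the truthful report and under a misreport.
The misreport only removes feasible allocations.
Thus it cannot raise $\Phi_{(\tau,\lambda_{-i})}(T)$, and it leaves $\Phi^{-i}_\lambda(T)$ unchanged.
By Lemma~\ref{lem:envelope},
\begin{equation}\label{eq:dom}
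\int_0^\tau u_i'(x)\,dx\le\int_0^\tau u_i(x)\,dx\qquad\text{for all }\tau\in[0,1].
\end{equation}
Every nondecreasing function $u$ satisfies, for all $\theta\ge0$,
\[
\int_0^1\min\{u(x),\theta\}\,dx=\min_{\tau\in[0,1]}\Big\{\int_0^\tau u(x)\,dx+(1-\tau)\theta\Big\}.
\]
Hence \eqref{eq:dom} gives $\int_0^1\min\{u_i',\theta\}\le\int_0^1\min\{u_i,\theta\}$.
On the finite set of possible utilities, a nondecreasing concave $f$ equals $f(0)$ plus a nonnegative combination of functions $\min\{\cdot,\theta\}$.
Therefore $\int_0^1f(u_i')\le\int_0^1f(u_i)$.
Since $\lambda_i$ is uniform and independent of $\lambda_{-i}$, averaging over $\lambda_{-i}$ completes the proof.
\end{proof}

\begin{example}
Two agents of capacity one are both adjacent to $t_1$ and $t_2$, where $q_1=2$ and $q_2=1$.
This is the instance used in \cite{AMZ} to show that a random order does not make an optimal algorithm truthful.
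Under $\MR$, each agent gets utility $2$ or $1$ with equal probability.
If $a_1$ hides its edge to $t_2$, it gets $t_1$ when $2\lambda_1+\lambda_2>2\lambda_2$, which has probability $\frac34$, and nothing otherwise.
Its expected utility is still $\frac32$, and its lottery is riskier.
\end{example}

\begin{remark}
In \cite{DG}, agents have capacity one and may also report false edges, from which they derive no utility.
Theorem~\ref{thm:truth} covers this model too.
If $\mu(\lambda)$ matches $a_i$ along a true edge, then deleting the false edges of $a_i$ does not change $\mu(\lambda)$.
So, for every $\lambda$, a report is no better than the set of true edges it contains.
\end{remark}

\subsection{The Optimal Surplus Ratio}

The next two theorems form our main result.

\begin{theorem}\label{thm:upper}
On every instance with $n\ge2$ agents and gross substitutes valuations,
\[
\EE[w(\MR)]-D\ \ge\ \frac{3n+1}{4n}\,(\OPT-D).
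\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an optimal allocation, and let $X_i^*$ be the set of contested tasks that it gives to $a_i$.
Put
\[
g_i=v_i(X_i^*\cup U_i)-d_i\ge0,
\qquad
c_i=\Phi^{-i}_\lambda(T)-\Phi^{-i}_\lambda(T\setminus X_i^*).
\]
The bundles $X_i^*\cup U_i$ are disjoint and contain the optimal ones, so $\sum_ig_i=\OPT-D$.
The number $c_i$ is the weighted loss of the other agents when they give up $X_i^*$, and it does not depend on $\lambda_i$.
Let $y_i(\lambda)=w_i(\mu(\lambda))-d_i$, so that the surplus of $\MR$ is $\sum_iy_i$.
We prove one inequality for each agent and one for the whole market, and then combine them.

\medskip\noindent\emph{Step 1: a bound for each agent.}
The other agents never use $U_i$.
Hence we can give $a_i$ the bundle $U_i$ at no loss to them, or the bundle $X_i^*\cup U_i$ at loss $c_i$.
By Lemma~\ref{lem:envelope},
\begin{equation}\label{eq:agent}
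Y_i(\tau):=\int_0^\tau y_i(x,\lambda_{-i})\,dx\ \ge\ (\tau g_i-c_i)_+\qquad\text{for all }\tau\in[0,1].
\end{equation}

\medskip\noindent\emph{Step 2: a bound for the market.}
Let $J=\{i:c_i>\lambda_ig_i\}$.
By parts (ii) and (i) of Lemma~\ref{lem:sub},
\[
\sum_{i\in J}c_i\le\Phi_\lambda(T)-\Phi_\lambda\Big(T\setminus\bigcup_{i\in J}X_i^*\Big).
\]
Without the tasks in $\bigcup_{i\in J}X_i^*$, we can still give $U_i$ to every agent in $J$ and $X_i^*\cup U_i$ to every other agent.
So the subtracted term is at least $\sum_i\lambda_id_i+\sum_{i\notin J}\lambda_ig_i$.
Since $\Phi_\lambda(T)=\sum_i\lambda_i(d_i+y_i)$, we obtain
\begin{equation}\label{eq:market}
\sum_i\lambda_iy_i\ \ge\ \sum_i\max\{\lambda_ig_i,c_i\}.
\end{equation}

\medskip\noindent\emph{Step 3: averaging.}
Let $M=\max_k\lambda_k$.
Writing $y_i=(1-\lambda_i/M)y_i+\lambda_iy_i/M$ and using \eqref{eq:market}, we get
\[
\sum_iy_i\ge\sum_iZ_i,\qquad\text{where}\quad Z_i=\frac{(M-\lambda_i)\,y_i+\max\{\lambda_ig_i,c_i\}}{M}.
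\]
Fix $i$ and $\lambda_{-i}$, and let $L=\max_{k\ne i}\lambda_k$.
If $\lambda_i\ge L$, then $M=\lambda_i$ and $Z_i\ge g_i$.
If $\lambda_i<L$, then $M=L$.
Integration by parts gives $\int_0^L(L-x)y_i(x,\lambda_{-i})\,dx=\int_0^LY_i(x)\,dx$.
Hence, by \eqref{eq:agent},
\[
\int_0^LZ_i\,d\lambda_i\ \ge\ \frac1L\int_0^L\Big((xg_i-c_i)_++\max\{xg_i,c_i\}\Big)dx .
\]
The last integrand is at least $c_i$, and it is also at least $2xg_i-c_i$.
We use the first bound on $[0,L/2]$ and the second on $[L/2,L]$.
The terms in $c_i$ cancel, which leaves
\[
\int_0^LZ_i\,d\lambda_i\ \ge\ \frac1L\int_{L/2}^L2xg_i\,dx=\frac34Lg_i .
\]
Thus $\EE[Z_i\mid\lambda_{-i}]\ge\frac34Lg_i+(1-L)g_i=(1-\frac L4)g_i$.
As $L$ is the maximum of $n-1$ independent uniform variables, $\EE[L]=\frac{n-1}{n}$.
So $\EE[Z_i]\ge\frac{3n+1}{4n}g_i$, and summing over $i$ proves the theorem.
\end{proof}

No mechanism does better, even in the MVbM problem and even if all the agents are risk-neutral.

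\begin{theorem}\label{thm:lower}
Fix $n\ge2$ and any capacities $b_1,\dots,b_n$.
On the MVbM instances with these capacities and with values in $\{1,2\}$, every mechanism $\MM$ that is truthful in expectation has $sr(\MM)\ge\frac{4n}{3n+1}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In the instance $I_0$, a task $t_0$ of value $2$ is adjacent to every agent.
In addition, each agent $a_k$ is the only neighbour of $b_k-1$ tasks of value $2$ and of one task of value $1$, which we call its spare task.
The utility of $a_k$ is at most $2b_k$ if it receives $t_0$, and at most $2b_k-1$ otherwise.
Some agent $a_i$ receives $t_0$ with probability at most $\frac1n$, so its expected utility is at most $2b_i-1+\frac1n$.

Let $I_i$ be the instance obtained by deleting the edge between $a_i$ and its spare task.
In $I_i$, we have $d_i=2b_i-2$, $d_k=2b_k-1$ for $k\ne i$, and $\OPT-D=2$.
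Let $x$ be the probability that $a_i$ receives $t_0$ in $I_i$.
Then $\EE[w_i]-d_i\le2x$.
Since $a_i$ can turn $I_0$ into $I_i$ by hiding an edge, truthfulness also gives $\EE[w_i]-d_i\le1+\frac1n$.
The other agents together exceed their values $d_k$ by at most $1-x$ in expectation.
Averaging the two bounds for $a_i$, we conclude that
\[
\EE[w(\MM(I_i))]-D\le\frac12\cdot2x+\frac12\Big(1+\frac1n\Big)+(1-x)=\frac{3n+1}{4n}\,(\OPT-D).\qedhere
\]
\end{proof}

For the MVbM problem, the two theorems can be restated as an exact bound on the lost welfare, with no reference to $D$.

\begin{corollary}\label{cor:loss}
Consider the MVbM problem with $n\ge2$ agents, and let $Q$ be the total value of the contested tasks.
Then $\OPT-\EE[w(\MR)]\le\frac{n-1}{4n}Q$.
No mechanism that is truthful in expectation satisfies this bound on all instances with a smaller constant.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
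We always have $\OPT-D\le Q$, with equality in the instances $I_i$ above.
\end{proof}

Guarantees of this kind are out of reach if truthfulness must hold for every realization of the random choices.

\begin{theorem}\label{thm:universal}
Fix $n\ge2$ and any capacities.
In the MVbM problem, every deterministic truthful mechanism has $sr=\infty$, and every universally truthful mechanism has $sr\ge n$.
Some universally truthful mechanism has $sr\le n$ for all gross substitutes valuations.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Take the instances $I_0$ and $I_i$ from the proof of Theorem~\ref{thm:lower}, but give the spare tasks value $1-\epsilon$, where $0<\epsilon<1$, and all the other tasks value $1$.
The optimal surplus in $I_i$ is then $1$.
Suppose that a deterministic truthful mechanism does not give $t_0$ to $a_i$ in $I_0$.
Then the utility of $a_i$ is less than $b_i$ in $I_0$, and hence also in $I_i$.
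In $I_i$ this utility is an integer, so it is at most $b_i-1=d_i$, and the surplus is at most $\epsilon$.
Such an agent always exists, which proves the first claim.
In a lottery over deterministic truthful mechanisms, some agent $a_i$ receives $t_0$ in $I_0$ with probability at most $\frac1n$.
The expected surplus in $I_i$ is then at most $\frac1n+\epsilon$, which proves the second claim.

For the upper bound, choose $k$ uniformly at random, and give $T_k$ to $a_k$ and $U_i$ to every other agent $a_i$.
By hiding edges or capacity, an agent can only reduce the value it receives.
The expected surplus is $\frac1n\sum_k(v_k(T_k)-d_k)\ge\frac1n(\OPT-D)$.
\end{proof}

\subsection{The Approximation Ratio for the Total Welfare}

A guarantee on the surplus implies the same guarantee on the welfare.

\begin{corollary}\label{cor:welfare}
With $n\ge2$ agents, $ar(\MR)=\frac{4n}{3n+1}$, both for gross substitutes valuations and for edge-weighted $b$-matching.
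\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
The upper bound follows from Theorem~\ref{thm:upper}, since $D\ge0$.
For equality, take a single task worth $2$ to $a_1$ and $1$ to every other agent.
Agent $a_1$ loses it with probability $\frac12\EE[\max_{k\ne1}\lambda_k]=\frac{n-1}{2n}$, so the expected welfare is $\frac{3n+1}{2n}$.
\end{proof}

This instance needs edge weights.
With vertex weights, an agent gains little from a valuable task only if it has a good alternative, and that alternative contributes to the welfare.
We exploit this for unit capacities by splitting the value of every task according to its competitive price.
The next lemma provides the splitting rule.
Given a function $s$ on $[0,1]$, put
\[
\ell(x,\gamma)=s(\gamma)-(x-\gamma)\inf_{\gamma\le t<x}\frac{s(t)}{x-t}\qquad\text{for }0\le\gamma<x\le1,
\]
and $\ell(x,\gamma)=0$ for $x\le\gamma$.
Taking $t=\gamma$ shows that $\ell\ge0$.

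\begin{lemma}\label{lem:s}
There exist $\delta<0.1379$ and a convex, decreasing, continuously differentiable function $s$ on $[0,1]$, with $s(0)=1$ and $s(1)=0$, such that
\[
H(\gamma):=\gamma s(\gamma)+\int_0^1\ell(x,\gamma)\,dx\le\delta\qquad\text{for all }\gamma\in[0,1].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:s}]
Let $z_0\in(0,1)$ solve $z-4\ln z=10$, and let $\delta=\frac{3z_0^{2/3}}{2(z_0+2)}$.
The function $z-4\ln z$ decreases on $(0,1)$ and is less than $9.999$ at $z=0.08385$, so $z_0<0.08385$.
Since $z^{2/3}/(z+2)$ increases on $(0,1)$, this gives $\delta<0.1379$.

The map $t(z)=(10-z+4\ln z)/18$ has derivative $\frac{4-z}{18z}>0$ and sends $[z_0,1]$ onto $[0,\frac12]$.
Define
\[
s(t(z))=\frac{2\delta}{3}(z+2)z^{-2/3}\quad\text{for }z\in[z_0,1],
\qquad
s(t)=4\delta(1-t)\quad\text{for }t\in[\tfrac12,1].
\]
Then $s(0)=1$ and $s(1)=0$.
At $t=t(z)$, we have
\[
s'(t)=-4\delta z^{-2/3},\qquad s''(t)=\frac{48\,\delta z^{-2/3}}{4-z}.
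\]
The two pieces have the same value and slope at $\frac12$, so $s$ has the stated shape.

Let $\Lambda(t)=t-s(t)/s'(t)$.
At $t=t(z)$ it equals $t+\frac{z+2}{6}$.
So $\Lambda$ increases strictly on $[0,\frac12]$, and it equals $1$ on $[\frac12,1]$.
The derivative of $s(t)/(x-t)$ with respect to $t$ has the sign of $\Lambda(t)-x$.
Hence $\ell(x,\gamma)=0$ for $x\le\Lambda(\gamma)$.
In particular, $H(\gamma)=4\delta\gamma(1-\gamma)\le\delta$ for $\gamma\ge\frac12$.

Now let $\gamma\le\frac12$.
If $x=\Lambda(t)$ with $\gamma<t\le\frac12$, then the infimum in $\ell(x,\gamma)$ is attained at $t$ and equals $-s'(t)$.
Therefore
\[
H(\gamma)=\gamma s(\gamma)+\int_\gamma^{1/2}\big(s(\gamma)-s(t)-s'(t)(\gamma-t)\big)\Lambda'(t)\,dt .
\]
Differentiating twice at $\gamma=t(z)$, we find
\[
H''(\gamma)=2s'(\gamma)+\big(1+\gamma-\Lambda(\gamma)\big)s''(\gamma)=2s'(\gamma)+\frac{4-z}{6}\,s''(\gamma)=0 .
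\]
Moreover, $H(\frac12)=\delta$ and $H'(\frac12)=s(\frac12)+\frac12s'(\frac12)=0$.
Thus $H=\delta$ on $[0,\frac12]$.
\end{proof}

We also use Leonard's theorem \cite{Leo} on the assignment problem, which says that the marginal values of the tasks are competitive prices.
Precisely, let all the capacities be one, and let $p_j=\Phi_\lambda(T)-\Phi_\lambda(T\setminus\{t_j\})$.
Given any matching of maximum weight, define the profit of $a_i$ as $\lambda_iq_j-p_j$ if it is matched to $t_j$, and as $0$ if it is unmatched.
Then every unmatched task has price $0$, and the profit of $a_i$ is at least $(\lambda_iq_k-p_k)_+$ for every $t_k\in T_i$.

\begin{theorem}\label{thm:unit}
In the MVbM problem with unit capacities and any number of agents, $ar(\MR)\le\frac{1}{1-\delta}<1.16$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
Let $\gamma_j=p_j/q_j$.
Since profits are nonnegative and weights are at most $1$, we have $\gamma_j\in[0,1]$.
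Fix an optimal matching $\mu^*$.
For an agent $a_i$, let $t_a$ be its task in $\mu(\lambda)$ and $t_o$ its task in $\mu^*$, and set
\[
G_i=q_a\,s(\gamma_a)+q_o\big(1-s(\gamma_o)\big),
\]
where a term is $0$ if its task does not exist.
A task matched by $\mu(\lambda)$ contributes at most its value to $\sum_iG_i$.
Any other task has $s(\gamma_j)=1$ and contributes nothing.
Hence $w(\mu(\lambda))\ge\sum_iG_i$.
As $G_i\ge0$, it suffices to prove that $\EE[G_i\mid\lambda_{-i}]\ge(1-\delta)q_o$ for every agent matched by $\mu^*$.

Fix such an agent and $\lambda_{-i}$.
Write $x=\lambda_i$, and let
\[
r=r(x)=\frac{u_i(x)}{q_o},\qquad \gamma=\frac{\Phi^{-i}_\lambda(T)-\Phi^{-i}_\lambda(T\setminus\{t_o\})}{q_o}.
\]
The number $\gamma$ does not depend on $x$, and Lemma~\ref{lem:sub}(ii) gives $0\le\gamma\le\gamma_o$ for every $x$.
We claim that
\begin{equation}\label{eq:point}
\frac{G_i}{q_o}\ \ge\ \min\{r,1\}\,s(x)+1-s(\max\{x,\gamma\})-\ell(x,\gamma).
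\end{equation}

Suppose first that $\gamma_o\ge x$.
Then $s(\gamma_o)\le s(\max\{x,\gamma\})$.
If $a_i$ is matched by $\mu(\lambda)$, then $\gamma_a\le x$, so $s(\gamma_a)\ge s(x)$; otherwise $r=0$.
In both cases \eqref{eq:point} follows.

Suppose now that $\pi:=x-\gamma_o$ is positive, so that $0<\pi\le x-\gamma$.
The profit of $a_i$ is at least $\pi q_o$.
So $a_i$ is matched and $0\le\gamma_a\le x-\pi/r$, whence
\begin{equation}\label{eq:pi}
\frac{G_i}{q_o}\ \ge\ r\,s\Big(x-\frac\pi r\Big)+1-s(x-\pi).
\end{equation}
If $r\le1$, convexity gives $s(x-\pi)\le r\,s(x-\pi/r)+(1-r)s(x)$.
The right-hand side of \eqref{eq:pi} is then at least $r\,s(x)+1-s(x)$, which implies \eqref{eq:point}.
If $r>1$, its derivative with respect to $\pi$ is $s'(x-\pi)-s'(x-\pi/r)\le0$, so we may replace $\pi$ by $x-\gamma$.
With $t=x-(x-\gamma)/r\in(\gamma,x)$, we get
\[
\frac{G_i}{q_o}\ge(x-\gamma)\frac{s(t)}{x-t}+1-s(\gamma)\ge1-\ell(x,\gamma),
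\]
which is again \eqref{eq:point}.

It remains to integrate over $x$.
Assigning $t_o$ to $a_i$ in Lemma~\ref{lem:envelope} shows that $\int_0^\tau r\ge\tau-\gamma$ for every $\tau\in[0,1]$.
Since $r$ is nondecreasing, there is $\tau_1\in[0,\tau]$ with $r\le1$ on $(0,\tau_1)$ and $r>1$ on $(\tau_1,\tau)$.
Thus
\[
R(\tau):=\int_0^\tau\min\{r,1\}\,dx=\int_0^{\tau_1}r\,dx+\tau-\tau_1\ge\tau-\gamma .
\]
Using $R\ge0$, $s'\le0$, and $s(1)=0$, integration by parts yields
\[
\int_0^1\min\{r,1\}\,s\,dx=\int_0^1R(\tau)\,(-s'(\tau))\,d\tau\ge\int_\gamma^1(\tau-\gamma)(-s'(\tau))\,d\tau=\int_\gamma^1s\,dx .
\]
On the other hand, $\int_0^1s(\max\{x,\gamma\})\,dx=\gamma s(\gamma)+\int_\gamma^1s\,dx$.
By \eqref{eq:point} and Lemma~\ref{lem:s}, we conclude that $\EE[G_i\mid\lambda_{-i}]\ge(1-H(\gamma))q_o\ge(1-\delta)q_o$.
\end{proof}

The next result shows that this guarantee is within $3.2\%$ of the best possible.

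\begin{theorem}\label{thm:98}
Let $\MM$ be truthful in expectation and defined for every number of agents.
Then $ar(\MM)\ge\frac98$, already for the MVbM problem with unit capacities and values in $\{1,2\}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:98}]
Let $n$ be even, and let $n/2$ tasks of value $2$ be adjacent to all the agents.
For each agent there is also a separate spare task of value $1$.
The edge between an agent and its spare task is present with probability $\frac12$, independently across agents.
If $N$ of these edges are present, then $\OPT=n+\min\{N,n/2\}$.
Hence $\EE[\OPT]=\frac32n-O(\sqrt n)$.

Pick an agent uniformly at random.
Let $h$ be the probability that it receives a task of value $2$, given that its spare edge is absent.
Let $h'$ and $l$ be the probabilities that it receives a task of value $2$ and of value $1$, given that its spare edge is present.
The number of tasks of value $2$ gives $h+h'\le1$, and the unit capacities give $h'+l\le1$.
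Since the edges are independent, averaging the truthfulness condition over the other agents' edges gives $2h\le2h'+l$.
The expected welfare per agent is therefore
\[
h+h'+\frac l2=\frac16(2h-2h'-l)+\frac23(h+h')+\frac23(h'+l)\le\frac43 .
\]
Letting $n\to\infty$, we obtain $ar(\MM)\ge\frac{3/2}{4/3}=\frac98$.
\end{proof}

\section{The Tasks Manipulation Case}

In the second framework of \cite{AMZ}, the tasks are strategic.
A task has utility $1$ if it is matched and $0$ otherwise, and it may hide edges or report a lower value.
The same mechanism works there without any change.

\begin{theorem}\label{thm:tasks}
In the edge-weighted $b$-matching problem, and for every realization of $\lambda$, a task that $\MR$ leaves unmatched cannot become matched by hiding some of its edges or by lowering their values.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tasks}]
Let $\mu$ be the output when the task $t_j$ reports truthfully, and suppose that $\mu$ does not match $t_j$.
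After the manipulation, $\mu$ is still feasible and has the same weight, while no $b$-matching becomes feasible or gains weight.
So $\mu$ is still a maximizer, and every new maximizer was a maximizer before.
Since ties are broken by a fixed order, the output is again $\mu$.
\end{proof}

Suppose that the values are public and that an edge can be used only if both of its endpoints report it.
By Theorems~\ref{thm:truth} and~\ref{thm:tasks}, reporting all of one's edges is then a dominant strategy for the tasks and for risk-neutral or risk-averse agents at the same time.

\section{Conclusion and Future Work}

Randomizing the order of the agents cannot make an optimal matching algorithm truthful, but randomizing their weights gives a truthful mechanism.
With uniform weights, the mechanism is Pareto optimal and truthful under risk aversion.
It guarantees a fraction $\frac{3n+1}{4n}$ of the optimal surplus, and this is the best possible in expectation for every problem between MVbM and gross substitutes.

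The best ratio for the total welfare remains open.
Our bounds place it in $[\frac98,1.16]$ for vertex-weighted matching with unit capacities, and in $[\frac98,\frac43]$ for edge-weighted $b$-matching.
The proof of Theorem~\ref{thm:unit} uses that an agent receives a single task, and we do not know whether $\MR$ satisfies the same bound for larger capacities.
Finally, the proof of Theorem~\ref{thm:truth} does not use gross substitutes.
It would be interesting to know whether some mechanism that is truthful in expectation keeps three quarters of the surplus when tasks can be complements.

\end{document}
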